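# On the convexity and unimodality of area for general floorplans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unutulmaz, Dündar and Fernández proved that the area of a compact slicing floorplan is convex in its width if the same holds for each block. We remove the slicing restriction. The result holds for every fixed arrangement described by separate horizontal and vertical linear inequalities with non-negative constant terms, which covers symmetry, common-centroid and minimum-spacing constraints. Area minimization then becomes a single convex program. We also determine how far the assumption on the blocks can be weakened. Consider all floorplans built from rigid blocks and from copies of the blocks of a library, scaled independently in the two directions. Their area functions are free of non-global local minima if and only if the library lies in one member of an explicit one-parameter family of classes. Convexity of area is one end of this family, and its middle member strictly contains the blocks of geometric programming. For slicing floorplans alone we obtain a second necessary and sufficient condition, which is strictly weaker.

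*Keywords:* Analog layout; Non-slicing floorplan; Area optimization; Convexity of area; Shape function

## 1. Introduction

A layout-aware synthesis tool has to size a floorplan many times while it searches for a circuit. The relative positions of the devices are fixed, and their shapes are chosen to minimize the area of the outline. Since this area is a product of two variables, a local search need not find the optimum, even when the feasible set is convex. It is therefore useful to know for which floorplans and which device models it does.

For slicing floorplans the problem can be treated with shape functions [3]. For general floorplans with blocks of constant area, a logarithmic change of variables gives a geometric program [4–6], and Lagrangian methods have been developed for this setting [7,8]. As noted in [1], symmetry equations do not have the form that a geometric program requires. They cause no difficulty if the perimeter is minimized instead [9, Section 8.8]. Convex formulations are also available when the outline or its width is fixed [10,11]. Recent convex legalization methods [12,13] work with modules of prescribed area.

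The closest results are those of Unutulmaz, Dündar and Fernández. In [2] they size non-slicing analog floorplans by solving a sequence of convex problems. In [1, Theorems 7 and 8] they prove that the least area of a slicing floorplan is convex in its width, provided that each block has convex area and non-increasing height. They allow mirror-symmetric combinations and margins around blocks. Their proof is an induction on the slicing tree, and so does not reach other floorplans.

We use the following model. A *block* is a set $S=V+\mathbf R_{\ge0}^2$, where $V\subset(0,\infty)^2$ is a non-empty compact set of *variants*. Thus $(w,h)\in S$ means that some variant fits in a $w\times h$ room. The height and the area of the block are

$$h_S(w)=\min\{h:(w,h)\in S\},\qquad \psi_S(w)=w\,h_S(w),\qquad w\ge w^{\min},\tag{1}$$

where $w^{\min}$ is the least width in $S$. The height is non-increasing and lower semicontinuous, hence right-continuous. It first reaches its least value $h^{\min}$ at a width $w^{\max}$, and is constant afterwards. This constant continuation preserves convexity of the area, so the blocks of [1] are those with convex $\psi_S$.

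A block is *rigid* if it has one variant. A *scaled copy* of $S$ is its image under $(w,h)\mapsto(c_1w,c_2h)$ with $c_1,c_2>0$. The *transpose* of $S$ is obtained by exchanging $w$ and $h$.

A *floorplan* on blocks $S_1,\dots,S_n$ places rooms $[x_i,x_i+w_i]\times[y_i,y_i+h_i]$ in an outline $[0,W]\times[0,H]$. Let $\mathbf x$ collect $W$, the $x_i$, the $w_i$ and any auxiliary horizontal coordinates, and let $\mathbf y$ collect their vertical counterparts. A *layout* is a solution of

$$A\mathbf x\ge a,\qquad B\mathbf y\ge b,\qquad (w_i,h_i)\in S_i\quad(1\le i\le n).\tag{2}$$

Every floorplan in this paper satisfies two assumptions:

- The inequalities include containment of the rooms in the outline, and at least one layout exists.
- The constant vectors satisfy $a\ge0$ and $b\ge0$. The matrices $A$ and $B$ are arbitrary.

Any pair of constraint graphs with minimum spacings has this form, through $x_j-x_i-w_i\ge d\ge0$. So does any homogeneous linear equation in $\mathbf x$ or in $\mathbf y$. This covers equal dimensions, alignment of rooms, common centroids, and symmetry about any number of movable horizontal or vertical axes. If matched devices use the same variant, centered in equal rooms, they inherit the symmetry, centroid and spacing constraints of their rooms.

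The *shape set* $T$ of a floorplan consists of the pairs $(W,H)$ of its layouts. It is again a block (Theorem 1), and $\psi_T$ is the area of a compact layout in the sense of [1]. An area function is *unimodal* if it strictly decreases, is constant, and then strictly increases, where the first two parts may be absent. A *trap* is a local minimum of the area function that is not global. A unimodal area has no trap.

Section 2 proves convexity of the area for every floorplan whose blocks have convex area (Theorem 2). Section 3 introduces classes of blocks $\mathcal K_s$, $-1\le s\le1$, each preserved by every floorplan. For a smooth height with $h'<0<h''$, membership means

$$h''\cdot\big((1-s)h-(1+s)wh'\big)\ge4(h')^2.\tag{3}$$

The case $s=1$ is the assumption of [1]. Section 4 proves that, when scaled copies and rigid blocks are allowed, these classes describe exactly the libraries that never produce a trap (Theorem 8). Section 5 solves the same problem for slicing floorplans (Theorem 9). Examples and the conclusion follow in Sections 6 and 7.

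## 2. Convexity of any floorplan

We first describe the shape set of a floorplan.

**Theorem 1.** *For every floorplan there are polytopes $P,Q\subset\mathbf R^{n+1}_{\ge0}$ such that $T$ is the block with variants $(L(\omega),M(\eta))$, where $(\omega_i,\eta_i)\in V_i$ for all $i$ and*

$$L(\omega)=\max_{(\alpha,\lambda)\in P}(\alpha+\lambda\cdot\omega),\qquad M(\eta)=\max_{(\beta,\mu)\in Q}(\beta+\mu\cdot\eta).\tag{4}$$

**Proof.** Since $a,b\ge0$, multiplying $\mathbf x$ or $\mathbf y$ by a factor of at least 1 maps layouts to layouts. For $\omega>0$ put

$$L(\omega)=\min\{W: A\mathbf x\ge a,\ w_i\ge\omega_i\text{ for all }i\}.$$

This linear program is feasible, because a layout can be stretched, and its value is at least $\max_i\omega_i$. Its dual maximizes $z\cdot a+\lambda\cdot\omega$ over a polyhedron of pairs $(z,\lambda)\ge0$ that does not depend on $\omega$. The maximum is attained at a vertex. Take for $P$ the convex hull of the points $(z\cdot a,\lambda)$ given by the vertices. Define $M$ and $Q$ in the same way.

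A layout whose rooms contain the variants $(\omega_i,\eta_i)$ has $W\ge L(\omega)$ and $H\ge M(\eta)$. Conversely, optimal solutions of the two programs form a layout, and stretching it gives every larger outline. The set of pairs $(L(\omega),M(\eta))$ is compact by continuity. □

The next proof rescales each layout to unit width while keeping its area. The block constraints then take a form related to the perspective of a convex function [9, Section 3.2.6].

**Theorem 2.** *Suppose that every block of a floorplan has convex area. Then the layouts form a convex set in the variables*

$$W,\qquad \xi=\mathbf x/W,\qquad \zeta=W\mathbf y,\tag{5}$$

*and the area $WH$ is one of these variables. In particular, $\psi_T$ is a convex function of $W$.*

**Proof.** Consider one block. Its area $\psi$ is convex and right-continuous at $w^{\min}$, so it is the supremum of its supporting lines $pw+q$ at interior points. If such a line touches at $w_0$, then for $w>w_0$

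$$p+q/w\le h_S(w)\le h_S(w_0)=p+q/w_0.$$

Hence $q\ge0$.

Put $u=w/W$ and $v=Wh$. The condition $(w,h)\in S$ is equivalent to

$$u\ge w^{\min}/W,\qquad v\ge pW+q/u\quad\text{for all these lines.}\tag{6}$$

Since $q\ge0$, each inequality defines a convex set in $(W,u,v)$ on the domain $W,u>0$. The other constraints in (2) become

$$\xi_W=1,\qquad A\xi\ge a/W,\qquad B\zeta\ge bW,\tag{7}$$

where $\xi_W$ is the entry of $\xi$ corresponding to $W$. The middle constraints are convex because $a\ge0$, and the others are linear.

Finally, $WH$ is the entry $\zeta_H$ of $\zeta$. The least value of this coordinate on a convex set, with $W$ held fixed, is a convex function of $W$. □

Even for blocks of constant area, this conclusion differs from that of geometric programming. The latter gives convexity of $\log\psi$ in $\log W$, a property shared by the concave function $\sqrt W$.

For devices consisting of a core of fixed area and fixed margins, the convex program has a standard form.

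**Theorem 3.** *Suppose that each block is given by*

$$(w-\alpha_i)(h-\beta_i)\ge\gamma_i,\qquad w\ge w_i^0>\alpha_i,\qquad h\ge h_i^0>\beta_i,$$

*with $\alpha_i,\beta_i,\gamma_i\ge0$. Then a layout of minimum area is obtained from one second-order cone program with $n+1$ three-dimensional cones.*

**Proof.** Add a variable $z$ with $zW\ge1$ and $z,W\ge0$. Minimize $\zeta_H$ subject to $\xi_W=1$, $A\xi\ge az$, $B\zeta\ge bW$ and

$$(u_i-\alpha_iz)(v_i-\beta_iW)\ge\gamma_i,\qquad u_i\ge w_i^0z,\qquad v_i\ge h_i^0W.$$

Each of the $n+1$ product inequalities has non-negative affine factors, and is therefore a rotated second-order cone constraint. Lowering $z$ to $1/W$ preserves feasibility and the objective. For this value of $z$, the constraints are exactly (2) in the variables (5). □

## 3. Unimodality of floorplans with non-convex block areas

A local search needs less than convexity of the area. To find weaker assumptions, define the *profile* of a block by

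$$g_S(t)=\min_{(w,h)\in S}\big(e^{-t}w+e^th\big),\qquad t\in\mathbf R.\tag{8}$$

Then $\min g_S=2\sqrt{\min\psi_S}$. Replacing a product by such a parametric sum is a device of multiplicative programming; see Kuno and Konno [14]. The profiles of the scaled copies of $S$ are the functions $c\,g_S(t+t_0)$ with $c>0$ and $t_0\in\mathbf R$. The profile of the transpose is $g_S(-t)$.

By Danskin's theorem [16], the left and right derivatives of $g=g_S$ are the largest and the smallest value of $e^th-e^{-t}w$ over the minimizers in (8). Thus $g'(t-)\ge g'(t+)$, with equality exactly when the minimizer is unique. In that case the minimizer is

$$w_t=\tfrac12e^t\big(g(t)-g'(t)\big),\qquad h_t=\tfrac12e^{-t}\big(g(t)+g'(t)\big).\tag{9}$$

If $g$ is differentiable everywhere, then $(w_t,h_t)$ is continuous in $t$, by compactness of $V$.

For $-1\le s\le1$, let $\mathcal K_s$ be the class of blocks whose profile is a convex function of

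$$\tau_s(t)=(e^{st}-1)/s\quad(s\ne0),\qquad \tau_0(t)=t.\tag{10}$$

Such convexity forces $g'(t-)\le g'(t+)$. Hence $S\in\mathcal K_s$ if and only if $g$ is differentiable and $e^{-st}g'(t)$ is non-decreasing. Where $g$ is twice differentiable, the condition reads $g''\ge sg'$.

**Theorem 4.** *A block with differentiable profile is a convex set. A block in any $\mathcal K_s$ has unimodal area.*

**Proof.** By (8), $w_t\to w^{\min}$ as $t\to-\infty$ and $h_t\to h^{\min}$ as $t\to\infty$. Since $S$ is closed, the second limit gives $\liminf_{t\to\infty}w_t\ge w^{\max}$. By continuity, every $w\in(w^{\min},w^{\max})$ equals some $w_t$, and a line of slope $-e^{-2t}$ supports $h_S$ there. A horizontal line supports $h_S$ at every $w\ge w^{\max}$. Together with right-continuity at $w^{\min}$, this proves that $h_S$ is convex and continuous.

At a point $w=w_t\in(w^{\min},w^{\max})$ where $h_S$ is differentiable, we have

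$$h_S'(w)=-e^{-2t},\qquad \psi_S'(w)=h_t-e^{-2t}w_t=e^{-t}g'(t).\tag{11}$$

By the first equation, $t$ is non-decreasing in $w$. If $S\in\mathcal K_s$, the sign of $g'(t)$ is non-decreasing in $t$. Also, $\psi_S'>0$ beyond $w^{\max}$. The sign of $\psi_S'$ is therefore non-decreasing. Since $\psi_S$ is continuous, and locally Lipschitz in the interior of its domain, it is unimodal. □

Suppose that $h_S$ is $C^2$ on $[w^{\min},w^{\max}]$ with $h_S'<0<h_S''$. Differentiating $h_S'(w_t)=-e^{-2t}$ and $g'=e^th_t-e^{-t}w_t$ gives

$$g''(t)=g(t)-4e^{-3t}/h_S''(w_t)\tag{12}$$

while $w_t$ is interior. On the two outer ranges of $t$ the minimizer is constant, so $g''=g>|g'|$. Substituting (12) into $g''\ge sg'$ gives the test (3).

**Theorem 5.** *If all blocks of a floorplan belong to the same class $\mathcal K_s$, then so does its shape set. In particular, its area is unimodal.*

**Proof.** By Theorem 1, $g_T(t)$ is the minimum of $e^{-t}L(\omega)+e^tM(\eta)$ over the variants. The functions $L$ and $M$ are non-decreasing, and $V_i\subset\operatorname{conv}V_i\subset S_i$ by Theorem 4. We may therefore minimize over the sets $\operatorname{conv}V_i$ instead.

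Insert (4). For a function that is affine in each of two variables ranging over compact convex sets, minimum and maximum may be exchanged [17]. This gives

$$g_T(t)=\max_{P\times Q}\Big[\alpha e^{-t}+\beta e^t+\sum_{i=1}^n\min_{(w,h)\in S_i}\big(e^{-t}\lambda_iw+e^t\mu_ih\big)\Big].\tag{13}$$

If $\lambda_i\mu_i>0$, the $i$-th summand equals $\sqrt{\lambda_i\mu_i}\;g_{S_i}\big(t+\frac12\log(\mu_i/\lambda_i)\big)$. It is convex in $\tau_s$, because a shift of $t$ is an affine change of $\tau_s$.

Every other term is a non-negative multiple of $e^t$ or $e^{-t}$. These functions satisfy $g''\ge sg'$ because $|s|\le1$. Thus (13) is a maximum of convex functions of $\tau_s$. □

We now locate the earlier assumptions in this family. Call a block *log-convex* if $\{(\log w,\log h):(w,h)\in S\}$ is convex. Every block defined by the constraints of a geometric program is log-convex.

**Theorem 6.** *The class $\mathcal K_1$ consists of the blocks with convex area, and $\mathcal K_{-1}$ consists of their transposes. The class $\mathcal K_0$ contains all log-convex blocks. It also contains a block that is not log-convex and lies in neither $\mathcal K_1$ nor $\mathcal K_{-1}$. No class $\mathcal K_s$ contains another.*

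**Proof.** Let $\psi_S$ be convex and put $W=e^t$. Then $g_S(t)$ is the minimum of $u+v$ subject to (6), so it is convex in $e^t$. Conversely, let $S\in\mathcal K_1$. By (11), $\psi_S'$ is non-decreasing below $w^{\max}$. Since $\psi_S'\le h_S$, its limit at $w^{\max}$ is at most $h^{\min}$, which is its value afterwards. Hence $\psi_S$ is convex. Transposition exchanges $\mathcal K_s$ and $\mathcal K_{-s}$.

For a log-convex block, $\log g_S(t)$ is the minimum of the jointly convex function $\log(e^{x-t}+e^{y+t})$ over a convex set of pairs $(x,y)$. Thus $\log g_S$ is convex, and so is $g_S$.

To construct examples, take a $C^2$ function $\phi$ on a compact interval with $|\phi'|<\phi$ and $\phi''\le\phi$. Define variants $(w_z,h_z)$ by (9), with $\phi$ in place of $g$. Then

$$\frac{d}{dz}\big(e^{-t}w_z+e^th_z\big)=\big(\phi(z)-\phi''(z)\big)\sinh(z-t).$$

So the profile equals $\phi$ on the interval, and continues on each side, with matching derivative, as the profile of an end variant. The block lies in $\mathcal K_s$ exactly when $\phi''\ge s\phi'$ on the interval.

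The choice $\phi=t^2+2$ on $[-2,2]$ gives a block that lies in $\mathcal K_s$ exactly for $|s|\le\frac12$. It is not log-convex, since $(\log\phi)''<0$ for $t^2>2$. The two choices $\phi=2\pm\tau_s$ on a short interval around 0 give blocks that both lie in $\mathcal K_r$ exactly when $r=s$. □

## 4. The exact condition for general floorplans

A *library* $\mathcal L$ is any set of blocks, with no convexity or smoothness assumed. A floorplan is *built from* $\mathcal L$ if each of its blocks is rigid or is a scaled copy of a member of $\mathcal L$. An area function has a *hump* if $\psi(w_0)>\max\{\psi(w_1),\psi(w_2)\}$ for some $w_1<w_0<w_2$.

**Theorem 7.** *Let $\mathcal C$ be a set of blocks that contains the rigid blocks and is closed under scaling and under horizontal and vertical combination. Suppose that no member has a trap. Then for every $S\in\mathcal C$:*

1. *the area has no hump;*
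2. *the profile has no strict local maximum;*
3. *the profile is differentiable, and so $S$ is convex.*

**Proof.** By combining $S$ with sufficiently thin rigid blocks, we see that $S+(\alpha,\beta)\in\mathcal C$ for all $\alpha,\beta\ge0$.

(1) Suppose that there is a hump at $w_0$. The area is lower semicontinuous and tends to infinity. Its minima over $[w^{\min},w_0]$ and over $[w_0,\infty)$ are therefore attained. Neither is attained at $w_0$, so both are local minima. If their values differ, one of them is a trap.

If both values equal $m$, let the second be attained at $w_3$. Then $h_S(w_3)<h_S(w_0)$. Up to a shift of the argument, $S+(\alpha,0)$ has area $\psi_S+\alpha h_S$, and the hump persists for small $\alpha>0$. The left minimum is now at least $m+\alpha h_S(w_0)$, and the right minimum is at most $m+\alpha h_S(w_3)$. They differ, so again there is a trap.

(2) After scaling, suppose that $g$ has a strict local maximum at 0 with $g(0)=2$. Choose $t_1<0<t_2$ with $g(t_j)<2$, and let $(w_j,h_j)$ be minimizers at $t_j$. The inequality of arithmetic and geometric means gives $w_jh_j<1$. Moreover,

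$$w_j+h_j\ge2>e^{-t_j}w_j+e^{t_j}h_j\ge w_j+h_j+t_j(h_j-w_j).$$

Hence $w_1<h_1$ and $h_2<w_2$. With $w_1h_1<1$ and $w_2+h_2\ge2$, this gives $w_1<1<w_2$. But $g(0)=2$ implies $\psi_S(1)=h_S(1)\ge1$. This is a hump, contrary to (1).

(3) After scaling, suppose that $g'(0-)>g'(0+)$. Choose $\alpha,\beta>0$ with $\alpha-\beta$ strictly between these derivatives. The profile $g+\alpha e^{-t}+\beta e^t$ of $S+(\alpha,\beta)$ has a strict local maximum at 0, contrary to (2). Convexity follows from Theorem 4. □

The smallest non-slicing floorplan is the *wheel* (see, e.g., [18]). With walls $0\le X_1\le X_2\le W$ and $0\le Y_1\le Y_2\le H$, its rooms are

$$\begin{aligned}R_1&=[0,X_2]\times[0,Y_1],&R_2&=[X_2,W]\times[0,Y_2],\\R_3&=[X_1,W]\times[Y_2,H],&R_4&=[0,X_1]\times[Y_1,H],\end{aligned}$$

and the center $[X_1,X_2]\times[Y_1,Y_2]$.

Put a block $S_1$ in $R_1$ and $R_3$, a block $S_2$ in $R_2$ and $R_4$, and a rigid square of side $\varepsilon$ in the center. The four outer rooms have total width $2W$ and total height $2H$, so $g_T\ge g_{S_1}+g_{S_2}$. Suppose that minimizers $(w_1,h_1)$ and $(w_2,h_2)$ at $t$ satisfy $w_1-w_2\ge\varepsilon$ and $h_2-h_1\ge\varepsilon$. Then

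$$(X_1,X_2,W)=(w_2,w_1,w_1+w_2),\qquad (Y_1,Y_2,H)=(h_1,h_2,h_1+h_2)$$

is a layout, and therefore

$$g_T(t)=g_{S_1}(t)+g_{S_2}(t).\tag{14}$$

Wheels thus add profiles locally. The comparison of ratios in (16) below is a local analogue of the signed-ratio condition of Quah and Strulovici [15] for sums of single-crossing functions.

**Theorem 8.** *For a library $\mathcal L$, the following are equivalent.*

- *(a) Every floorplan built from $\mathcal L$ has unimodal area.*
- *(b) No floorplan built from $\mathcal L$ by nesting cuts and wheels, with no further constraints, has a trap.*
- *(c) $\mathcal L\subset\mathcal K_s$ for some $s\in[-1,1]$.*

**Proof.** Each $\mathcal K_s$ contains the rigid blocks and is closed under scaling, so (c) implies (a) by Theorem 5. Clearly (a) implies (b).

Assume (b), and let $\mathcal C$ consist of the shape sets of the floorplans in (b). Theorem 7 applies to $\mathcal C$. Let $J$ be the set of pairs $(p,q)$ for which the profile of some member of $\mathcal C$ satisfies

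$$g(0)=1,\qquad g(t)\le1+pt+\tfrac12qt^2+o(t^2)\quad(t\to0).\tag{15}$$

Here $p=g'(0)$, and by (9) the minimizer at 0 is $\frac12(1-p,1+p)$. Rigid blocks show that $(p,1)\in J$ whenever $|p|<1$. By Theorem 7(2), $(0,q)\in J$ implies $q\ge0$.

We claim that $J$ contains the segment between any two of its points $(p_1,q_1)$ and $(p_2,q_2)$ with $p_1<p_2$. Let $S_1$ and $S_2$ be the corresponding blocks. For $\rho$ near $\frac12$, the minimizer of $\rho S_1$ at $t=0$ is strictly wider and strictly lower than that of $(1-\rho)S_2$. The minimizers are continuous in $t$. By (14), a wheel on these two blocks with a sufficiently small center has profile $\rho g_{S_1}+(1-\rho)g_{S_2}$ near $t=0$. Thus $J$ contains a neighborhood of the midpoint within the segment.

Identify the segment with $[0,1]$, and let $U$ be the interior of its intersection with $J$. Repeating the argument shows that $U$ contains every dyadic point of $(0,1)$, so $U$ is open and dense. For any $\rho\in(0,1)$, the sets $U$ and $2\rho-U$ are both open and dense near $\rho$, so they meet at a point other than $\rho$. Hence $\rho$ is the midpoint of two distinct points of $U$, and it lies in $J$. This proves the claim.

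Now let $p_1<0<p_2$. The segment crosses the axis $p=0$ at a point with $q\ge0$. This means that $p_2q_1\ge p_1q_2$, or

$$q_1/p_1\le q_2/p_2.\tag{16}$$

Choose $s$ between the supremum of the left side and the infimum of the right side. The points $(p,1)$ give $-1\le s\le1$, and

$$q\ge sp\quad\text{for all }(p,q)\in J.\tag{17}$$

Suppose finally that the profile $g$ of a member of $\mathcal L$ is not convex in $\tau=\tau_s$. As a function of $\tau$, it then exceeds one of its chords $\ell$ somewhere. For small $\delta>0$, the function $g-\ell+\delta\tau^2$ attains its maximum over the interval of that chord at an interior point $\tau_s(t_0)$. So $g$ is touched from above at $t_0$ by

$$\phi(t)=\ell(\tau_s(t))-\delta\,\tau_s(t)^2+\text{const},$$

which satisfies $\phi''-s\phi'=-2\delta e^{2st}<0$. The scaled copy with profile $g(t+t_0)/g(t_0)$ shows that $(\phi'(t_0),\phi''(t_0))/g(t_0)\in J$. This contradicts (17), and (c) follows. □

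By Theorems 6 and 8, the classes $\mathcal K_s$ are exactly the maximal libraries without traps.

If devices may be rotated, so that $\mathcal L$ is closed under transposition, then (c) reduces to $\mathcal L\subset\mathcal K_0$. Indeed, both $g''\ge sg'$ and $g''\ge-sg'$ then hold as distributions, and their sum gives $g''\ge0$.

## 5. The exact condition for slicing floorplans

For a convex block with height $h$, let $h'$ denote the right derivative. Call $w>w^{\min}$ *regular* if $h'$ is differentiable at $w$. Almost every width is regular. At such a width put

$$\sigma=-wh'/h\ge0,\qquad \kappa=w^2h''/h\ge0.$$

Then

$$\psi'=h(1-\sigma),\qquad w\psi''=h(\kappa-2\sigma).\tag{18}$$

Three rules follow by differentiation:

- Scaling leaves $(\sigma,\kappa)$ unchanged.
- A vertical combination has height $h_1+h_2$. Its pair $(\sigma,\kappa)$ is the average of the two pairs, with weights $h_i/(h_1+h_2)$.
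- Where $\sigma>0$, transposition sends $(\sigma,\kappa)$ to $(1/\sigma,\kappa/\sigma^3)$.

Define

$$F(\sigma)=\begin{cases}3\sigma^2-\sigma^3,&0\le\sigma\le1,\\3\sigma-1,&\sigma\ge1,\end{cases}\qquad F_\theta(\sigma)=\frac{2F(\theta\sigma)}{F(\theta)}\quad(0<\theta<\infty),\tag{19}$$

with the limits $F_0(\sigma)=2\sigma^2$ and $F_\infty(\sigma)=2\sigma$. Each $F_\theta$ is non-negative, convex and $C^1$, and satisfies

$$F_\theta(0)=0,\qquad F_\theta(1)=2,\qquad \sigma^3F_\theta(1/\sigma)=F_{1/\theta}(\sigma).\tag{20}$$

As $\theta$ runs from $0$ to $\infty$, the slope $F_\theta'(1)$ runs continuously from 4 to 2.

Let $\mathcal M_\theta$ be the class of convex blocks with $\kappa\ge F_\theta(\sigma)$ almost everywhere. By (18), $\mathcal M_\infty$ is the class considered in [1].

**Theorem 9.** *For a library $\mathcal L$, the following are equivalent. Here slicing floorplans carry no constraints other than their cuts.*

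- *(a) Every slicing floorplan built from $\mathcal L$ has unimodal area.*
- *(b) No slicing floorplan built from $\mathcal L$ has a trap.*
- *(c) $\mathcal L\subset\mathcal M_\theta$ for some $\theta\in[0,\infty]$.*

**Proof.** Assume (c). The class $\mathcal M_\theta$ contains the rigid blocks and is closed under scaling. It is closed under vertical combination because $F_\theta$ is convex.

A convex height is locally bi-Lipschitz on $(w^{\min},w^{\max})$, so null sets correspond under transposition. Beyond $w^{\max}$ we have $\sigma=\kappa=0$. By (20), transposition therefore exchanges $\mathcal M_\theta$ and $\mathcal M_{1/\theta}$. It follows that $\mathcal M_\theta$ is also closed under horizontal combination, so it contains the shape set of every slicing floorplan built from $\mathcal L$.

For a member of $\mathcal M_\theta$, put $m=F_\theta'(1)$. Then $\kappa\ge2+m(\sigma-1)$, and (18) gives

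$$w\psi''+(m-2)\psi'\ge0$$

almost everywhere. The singular part of the measure $\psi''$ is non-negative, because $h$ is convex. Hence $w^{m-2}\psi'$ is non-decreasing. It is eventually positive, so $\psi$ is unimodal. This proves (a), which implies (b).

Assume (b), and let $\mathcal C$ consist of the shape sets of the slicing floorplans built from $\mathcal L$. By Theorem 7 they are convex. Let $Z$ be the set of pairs $(\sigma,\kappa)$ at their regular widths, and put

$$E(\sigma)=\inf\{\kappa:(\sigma,\kappa)\in Z\}\in[0,\infty].$$

Given regular points of two members, scale the members so that these points have width 1 and heights $\rho$ and $1-\rho$. Their vertical combination shows that $Z$ is convex. Thus $E$ is convex, and rigid blocks give $E(0)=0$. The same argument for the transposes shows that $E^*(\sigma)=\sigma^3E(1/\sigma)$, with $E^*(0)=0$, is convex.

If $E$ is infinite on $(0,\infty)$, then (c) holds for every $\theta$. Otherwise $E$ is finite at some $\sigma_1>0$. It is then finite below $\sigma_1$ by convexity of $E$, and above $\sigma_1$ by convexity of $E^*$. We record three further properties:

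- The function $E(\sigma)/\sigma$ is non-decreasing, since $E$ is convex and $E(0)=0$.
- The function $E(\sigma)/\sigma^2=\sigma E^*(1/\sigma)$ is non-increasing for the corresponding reason. It is also convex, being a perspective of $E^*$.
- We have $E(1)\ge2$. Indeed, by (18), a regular point with $\sigma=1$ and $\kappa<2$ is a strict local maximum of the area, which Theorem 7(1) excludes.

The two monotonicity properties give $1\le E'(1+)/E(1)\le2$. Choose $\theta$ with $F_\theta'(1)=2E'(1+)/E(1)$, and set

$$D=E-\tfrac12E(1)F_\theta,\qquad N=D/\sigma^2,\qquad c=1/\theta.$$

Both $D$ and $N$ vanish at 1 and have right derivative zero there. The function $D$ is convex for $\sigma\ge c$, where $F_\theta$ is affine. The function $N$ is convex for $\sigma\le c$, where $F_\theta/\sigma^2$ is affine. We show that $D\ge0$.

Let $c\le1$. For $\sigma\ge c$, the function $D$ is $E$ minus a supporting line at 1, so $D\ge0$ there. If $c>0$, convexity of $E$ and continuity of $F_\theta'$ also give $D'(c-)\le0$. Then

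$$N(c)\ge0,\qquad N'(c-)=D'(c-)/c^2-2D(c)/c^3\le0.$$

By convexity, $N\ge0$ on $(0,c]$.

Let $c>1$. Convexity gives $N\ge0$ for $\sigma\le c$. If $c<\infty$, it also gives $N'(c-)\ge0$. Since $E$ is convex and $F_\theta$ is $C^1$,

$$D'(c+)\ge D'(c-)=c^2N'(c-)+2cN(c)\ge0.$$

By convexity, $D\ge0$ on $[c,\infty)$.

In both cases $E\ge\frac12E(1)F_\theta\ge F_\theta$. This proves (c). □

## 6. Analytical examples

The first example shows that the assumption $a\ge0$ cannot be dropped from Theorem 2. Stack two blocks whose variants have area 1 and widths in $[1,3]$, and impose

$$x_2-x_1-w_1\ge-1.$$

Then $w_1+w_2\le W+1$, so $H\ge1/w_1+1/w_2\ge4/(W+1)$. For $1\le W\le5$, equality is attained at $w_1=w_2=(W+1)/2$. The area $4W/(W+1)$ is strictly concave.

The second example shows that the condition of Theorem 9 is strictly weaker than that of Theorem 8. Let $S$ have the variants

$$h=\frac{2(1-\ell)}{w},\qquad \ell=\log\frac w2,\qquad 1\le w\le4.$$

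Here

$$\sigma=\frac{2-\ell}{1-\ell}>1,\qquad \kappa=\frac{5-2\ell}{1-\ell}=3\sigma-1.$$

Thus $S$ and its transpose belong to $\mathcal M_1$, and every slicing floorplan built from them has unimodal area.

At $w=2$ we have $h=1$, $h'=-1$ and $h''=5/4$. So the minimizer at $t=0$ is $(2,1)$, and (12) gives $g_S''(0)=3-16/5=-1/5$. Form a wheel from two copies of $S$, two copies of its transpose, and a central square of side $1/2$. By (14), its profile near 0 is $g_S(t)+g_S(-t)$, which has a strict local maximum at 0. By the proof of Theorem 7, this five-block wheel has a hump, and it has a trap after at most one rigid block is placed beside it.

## 7. Conclusion

Convexity of area passes from the blocks to every floorplan of the form (2) with non-negative constant terms, whether or not it is slicing. An area-preserving change of variables turns the sizing problem into one convex program, which is a second-order cone program for devices with a fixed core area and fixed margins.

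When scaled copies and rigid blocks are allowed, a library avoids traps in all such floorplans exactly when it lies in some class $\mathcal K_s$. It avoids traps in all slicing floorplans exactly when it lies in some class $\mathcal M_\theta$. These guarantees concern a fixed arrangement and continuous families of variants. The choice of the arrangement and integer restrictions, such as finger counts, remain separate problems.
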